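# Beating One Half for Brand Advertising with Forgetting Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Maehara et al. [2018] measure the effect of a brand campaign by the probability that users recall the brand, integrated over time. This objective is submodular, so a platform that allocates impressions greedily among advertisers obtains half of the optimal total effect. For general submodular objectives, one half is a known barrier.

We show that the barrier disappears when memories fade. For arbitrary non-increasing forgetting curves, chronological arrivals chosen by an oblivious adversary, and no budgets, we give a randomized 0.504-competitive algorithm. We also prove that no online algorithm is $(1-1/e-5\cdot10^{-5})$-competitive. The optimal ratio thus lies strictly between $1/2$ and $1-1/e$. The algorithm also yields a second-price bidding strategy with the factor 0.504 for a single advertiser who is given a budget multiplier and observes each price after the auction.

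## 1 Introduction

**Background and Motivation** A brand advertiser pays to be remembered. What an impression is worth therefore depends on what the user has already seen, and on how long ago. Maehara et al. [2018] formalized this by attaching a forgetting curve to each impression. They proved that the resulting objective is monotone submodular, and designed a bidding strategy for submodular objectives with bounded marginal efficiency.

This leaves open whether the structure of forgetting allows better online decisions than submodularity alone. The question is sharpest for a platform that divides impressions among competing brands, which is a case of *online submodular welfare maximization*. The greedy algorithm is $1/2$-competitive¹ [Lehmann *et al.*, 2006]. Even for coverage functions, no polynomial-time algorithm achieves a larger constant unless NP = RP [Kapralov *et al.*, 2013].

One half has been beaten for a few classes of valuations. A prominent example is edge-weighted matching with free disposal [Fahrbach *et al.*, 2022], which is the special case of our problem with step curves and simultaneous arrivals. Forgetting curves add two difficulties.

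First, one long-lived impression can overlap arbitrarily many short-lived ones, all of which the optimum may give to the same advertiser. The analyses for edge-weighted matching rely on the optimum using each advertiser once. Second, recall is partial. If each impression is recalled with a small probability, correlating random decisions, which is the usual way to beat one half, gains almost nothing.

**Contributions** We prove the following results.

- We give a 0.504-competitive algorithm for allocating impressions among advertisers without budgets. Each pair of an advertiser and an impression may have its own non-increasing curve. To our knowledge, no ratio above $1/2$ was known for this class, even for step curves with arbitrary arrival times and lengths (Section 3).
- We convert the algorithm into a bidding strategy for one advertiser, assuming a given budget multiplier and prices disclosed after each auction (Section 3.3).
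- We show that no algorithm is $(1-1/e-5\cdot10^{-5})$-competitive, even with unlimited computation and only three nonzero curves (Section 4). No separation from $1-1/e$ is known for edge-weighted matching [Farhadi and Hajiaghayi, 2026].

¹ An algorithm is *$\alpha$-competitive* if, on every input fixed in advance, its expected value is at least $\alpha$ times the offline optimum. This is the reciprocal of the convention in [Maehara *et al.*, 2018].

## 2 Problem Formulation

### 2.1 General Framework

Let $I$ be a finite set of advertisers. Impressions $V=\{1,\dots,n\}$ arrive one at a time, at times $t_1\le\dots\le t_n$. When $j$ arrives, the algorithm learns a curve $p_{ij}:\mathbb R\to[0,1]$ for each $i\in I$ and irrevocably gives $j$ to one advertiser. If advertiser $i$ receives the set $X_i$, the algorithm earns $\sum_i f_i(X_i)$. We write OPT for the maximum of this sum over all partitions of $V$.

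### 2.2 Objective Function

The number $p_{ij}(t)$ is the probability that impression $j$, if given to $i$, is recalled at time $t$. Following [Maehara *et al.*, 2018], let

$$f_i(X)=\int\Big(1-\prod_{j\in X}(1-p_{ij}(t))\Big)\,d\mu_i(t).\tag{2.1}$$

The known measure $\mu_i$ describes how much $i$ values being remembered at each time. We assume that $p_{ij}$ is $\mu_i$-integrable, vanishes before $t_j$, and is non-increasing on $[t_j,\infty)$.

With several users, the objective is the sum of (2.1) over users. Each impression concerns one user, so we run one copy of the algorithm per user and add the guarantees. From now on there is one user.

### 2.3 Properties of the Objective Function

**Special Cases** If all $t_j=0$, each $\mu_i$ is Lebesgue measure, and $p_{ij}$ is the indicator of $[0,v_{ij})$, then $f_i(X)=\max_{j\in X}v_{ij}$. This is edge-weighted matching with free disposal. Consequently, neither deterministic algorithms nor algorithms with independent decisions can beat $1/2$ [Blanc and Charikar, 2021, Section 2]. If the curves need not be monotone, (2.1) includes every weighted coverage function.

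**Algorithmic Property** We use monotonicity only through the following fact.

**Proposition 1.** For fixed $i$ and $j$, the sets $H_l=\{t\ge t_j: p_{il}(t)\ge 1/2\}$, for $l<j$, form a chain under inclusion.

*Proof.* Since $t_l\le t_j$, each $H_l$ is empty or is an interval with least element $t_j$. □

## 3 Algorithm

We describe the allocation algorithm in Section 3.1, analyze it in Section 3.2, and turn it into a bidding strategy in Section 3.3.

### 3.1 Online Allocation Problem

The algorithm first divides each impression into shares $x_{ij}$, deterministically, by comparing offers computed for the advertisers. It then draws a provisional winner from these shares. A provisional winner that already holds a long-lived impression may release the new one, which is then drawn again.

Two features address the difficulties above. The release rule looks at the impressions that *last longest*, so one impression can influence any number of later ones. The offers contain a *discount for partial recall*, which saves value in the cases where the release rule is ineffective.

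**Offers** Let $r=1/6$ and $m=2/5$. For $q\in(0,1]$, define

$$w(q)=\min\Big\{m,\ (1-m)\frac{1-q}{q}\Big\},\qquad J(q)=\int_q^1\frac{w(v)}{v}\,dv,$$

$$F(q)=q+m\,(q^{1-r}+q^{1+r}-2q)-r\,qJ(q)+\tfrac32\,(rq\ln q)^2,\tag{3.1}$$

$$P(q)=F(q)-\frac1q\int_0^qF(v)\,dv,\qquad \Gamma=1-\int_0^1F(v)\,dv.$$

Set $F(0)=P(0)=0$ by continuity, and note that $P(1)=\Gamma$. Since $\int_0^1qJ(q)\,dq=\frac12\int_0^1vw(v)\,dv=m(1-m)/4$, we have

$$\Gamma=\frac12-\frac{2}{715}+\frac1{100}-\frac1{324}>0.5041.$$

Let $\nu(p)=\min\{p,1-p\}$ and

$$D(q)=\min\{\Gamma-P(q),\ P(q)/3\},\qquad \pi(p,q)=pP(q)-\nu(p)D(q).$$

The term $\nu(p)D(q)$ is the discount. Write $q_{ij}(t)=\prod_{l\le j}(1-x_{il}p_{il}(t))$. The *offer* of $i$ for impression $j$ at share $x\in[0,1]$ is

$$b_{ij}(x)=\int\pi\big(p_{ij}(t),\ q_{i,j-1}(t)(1-xp_{ij}(t))\big)\,d\mu_i(t).\tag{3.2}$$

By Lemma 4 below, it is nonnegative, continuous and non-increasing in $x$.

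**Saturation** Let $\chi_{il}$ indicate that $i$ was the provisional winner of $l$, whether or not $i$ kept it. At step $j$, list the impressions $l<j$ in decreasing order of the sets $H_l$ of Proposition 1. Append a dummy impression with $x_{il}=\chi_{il}=1$ and $p_{il}\equiv0$.

Start with all weights $\theta_l=0$. Raise them continuously to 1, one after another along the list, and stop as soon as

$$\prod_l(1-\theta_lx_{il})=1-m.\tag{3.3}$$

The dummy guarantees that this happens. The weights depend on $i$ and $j$ but are not random. The *saturation* of $i$ is

$$S_{ij}=1-\prod_l(1-\theta_l\chi_{il})\in[0,1].\tag{3.4}$$

**Algorithm 1** Allocation with forgetting curves.

1. **for** $j=1,2,\dots$ **do**
2. &emsp;Choose a probability vector $(x_{ij})_{i\in I}$ maximizing $\sum_i\int_0^{x_{ij}}b_{ij}(x)\,dx$.
3. &emsp;Independently draw advertisers $a_j,a'_j$ from this vector, and a uniform $\zeta_j\in[0,1]$.
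4. &emsp;**if** $\zeta_j<rS_{a_j,j}$ **then** give $j$ to $a'_j$ **else** give $j$ to the provisional winner $a_j$.
5. **end for**

The shares are deterministic and the $a_j$ are independent. Hence $\mathbb E[S_{ij}]=m$.

**Theorem 2.** Under the assumptions of Section 2, Algorithm 1 is $\Gamma$-competitive, where $\Gamma>0.5041$.

### 3.2 Analysis

We begin with two properties of the offers.

**Lemma 3.** On $(0,1]$ we have $P'\ge 2/5$. Moreover,

$$D(q)\ge\min\{\tfrac25(1-q),\ \tfrac2{15}q\},\qquad \int_q^1\frac{P(v)}v\,dv=1-\Gamma-F(q)+P(q).\tag{3.5}$$

*Proof.* The map $F\mapsto P'$ is linear, and it sends $q^a$ to $a^2q^{a-1}/(a+1)$. Differentiating twice in $a$ at $a=2$ shows that it sends $q^2\ln^2q$ to

$$q\big(\tfrac43\ln^2q+\tfrac{16}9\ln q+\tfrac2{27}\big)\ge-\tfrac{14}{27}.$$

Integration by parts shows that it sends $qJ(q)$ to

$$\frac{J(q)}2-w(q)+\frac1{2q^2}\int_0^qvw(v)\,dv\le\frac m2\ln\frac1q-w(q)+\frac m4.$$

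With $z=r\ln(1/q)$, it follows that

$$P'(q)\ge\frac12+m\Big[\frac{25}{66}e^z+\frac{49}{78}e^{-z}-1-\frac z2\Big]+r\Big(w(q)-\frac m4\Big)-0.022.$$

If $q\le3/5$, then $w(q)=m$. By $z\le e^{z-1}$ and the AM–GM inequality, the bracket is at least $2\sqrt{(\frac{25}{66}-\frac1{2e})\frac{49}{78}}-1>-0.31$. Thus $P'>0.5-0.124+0.05-0.022>2/5$.

If $q>3/5$, then $z<0.09$, and the bracket is at least $2\sqrt{\frac{25}{66}\cdot\frac{49}{78}}-1.045>-0.07$. Thus $P'>0.5-0.028-0.017-0.022>2/5$.

The bound on $D$ now follows from $P(0)=0$ and $P(1)=\Gamma$. The identity holds because $F(q)-P(q)=\frac1q\int_0^qF$ has derivative $P(q)/q$. □

**Lemma 4.** The function $\pi(p,q)$ lies in $[0,\Gamma p]$ and is continuous and nondecreasing in $q$. For all $q,p_1,\dots,p_k\in[0,1]$,

$$\Gamma-P(q)+\sum_j\pi(p_j,q)\ge\Gamma\Big(1-\prod_j(1-p_j)\Big).$$

*Proof.* Put $A=P(q)\in[0,\Gamma]$. Then $\pi=(p-\nu(p)/3)A$ for $A\le3\Gamma/4$, and $\pi=pA-\nu(p)(\Gamma-A)$ for $A\ge3\Gamma/4$. This gives the first claims.

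Cut the range of $A$ at $3\Gamma/4$ and the range of each $p_j$ at $1/2$. On each resulting box, both sides of the inequality are affine in each variable separately. It therefore suffices to check $A\in\{0,3\Gamma/4,\Gamma\}$ and $p_j\in\{0,1/2,1\}$.

For $A=0$, the left side is $\Gamma$. For $A=\Gamma$, the claim is the union bound. For $A=3\Gamma/4$, the three values of $\pi$ are $0$, $\Gamma/4$ and $3\Gamma/4$. If some $p_j=1$, the left side is at least $\Gamma$. Otherwise, with $h$ of the $p_j$ equal to $1/2$, the claim reads $(1+h)/4\ge1-2^{-h}$. This holds for every integer $h\ge0$. □

In Lemmas 5–7, we fix an advertiser $i$ and a time $t$ and drop them from the notation. Let

$$y_j=x_jp_j,\qquad q_j=\prod_{l\le j}(1-y_l),\qquad q=q_n,\qquad Q=\mathbb E\prod_{j\in X_i}(1-p_j).$$

Thus $Q$ is the probability that the user does not recall $i$ at time $t$, and $q$ is what this probability would be without releases. When $q>0$, we also put

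$$d_j=\frac{y_j(1-x_j)}{1-y_j},\qquad s_j=x_j\nu(p_j),\qquad \delta_j=\frac{s_j}{1-y_j}.$$

Both $d_j$ and $s_j$ are at most $y_j$.

Let $\xi_j$ be Bernoulli variables with means $p_j$, independent of each other and of the algorithm. Let $N$ be the event that no $j$ has both $a_j=i$ and $\xi_j=1$. Then $\Pr[N]=q$. When $q>0$, the tuples $(a_j,a'_j,\zeta_j,\xi_j)$ remain independent across $j$ given $N$, and

$$\Pr[a_j=i\mid N]=x_j-d_j,\qquad \Pr[a_j=k\mid N]=\frac{x_{kj}}{1-y_j}\ge x_{kj}\quad(k\ne i).$$

By (3.3) and (3.4), it follows that $\mathbb E[S_{kj}\mid N]\ge m$ for $k\ne i$, and that

$$w_j:=m-\mathbb E[S_{ij}\mid N]\ge0.$$

**Lemma 5.** If $q>0$, then $Q\le q\big[1+m(q^{-r}+q^r-2)-r\sum_jd_jw_j\big]$.

*Proof.* Let $M$ be the event that no $j\in X_i$ has $\xi_j=1$. Then

$$Q=\Pr[M]=q-\Pr[N\setminus M]+\Pr[M\setminus N].$$

*Gain.* Let $R_j=\{\xi_j=1,\ a'_j=i,\ \zeta_j<r\}$, and let $R_j^*\subseteq R_j$ require in addition that $\zeta_j<rS_{a_j,j}$. On $R_j^*$, advertiser $i$ receives $j$, so $M$ fails.

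Given $N$, the event $\xi_j=1$ has probability $p_j(1-x_j)/(1-y_j)$ and forces $a_j\ne i$. Each $S_{kj}$ depends only on earlier steps. Hence $\Pr[R_j\mid N]=rd_j$ and $\Pr[R_j^*\mid N]\ge mrd_j$. The events $R_j^*\setminus\bigcup_{l>j}R_l$ are disjoint, so

$$\Pr[N\setminus M]\ge q\sum_jmrd_j\prod_{l>j}(1-rd_l)=qm\Big(1-\prod_l(1-rd_l)\Big).$$

*Loss.* On $M\setminus N$, let $j$ be the first step with $a_j=i$ and $\xi_j=1$. This impression was given away, so $\zeta_j<rS_{ij}$ and $a'_j\ne i$. Likewise, every later $l$ with $a_l=i$ and $\xi_l=1$ has $\zeta_l<r$ and $a'_l\ne i$. For a given $j$, these conditions have probability

$$q_{j-1}\,y_j(1-x_j)\,r(m-w_j)\prod_{l>j}\big(1-y_l+ry_l(1-x_l)\big)=q\,rd_j(m-w_j)\prod_{l>j}(1+rd_l).$$

Summing over $j$ and using $w_j\ge0$ gives

$$\Pr[M\setminus N]\le qm\Big(\prod_l(1+rd_l)-1\Big)-qr\sum_jd_jw_j.$$

Finally, $\sum_ld_l\le\ln(1/q)$, so

$$\prod_l(1+rd_l)+\prod_l(1-rd_l)\le2\cosh\Big(r\sum_ld_l\Big)\le q^{-r}+q^r.\qquad\square$$

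Call $l$ *strong* if $p_l\ge1/2$, and *weak* otherwise. The dummy is weak. For strong $l$ we have $\delta_l=x_l-d_l$, and for weak $l$ we have $\delta_l=y_l/(1-y_l)$. The next lemma shows that one choice of weights serves all times $t$ at once.

**Lemma 6.** If $q>0$ and $p_j>0$, then $w_j\ge w(q_{j-1})-\sum_{l<j}\delta_l$.

*Proof.* Since $p_j>0$, we have $t\ge t_j$. By Proposition 1, the strong impressions form a prefix of the list that defines $S_{ij}$. Also,

$$1-m+w_j=\prod_l\big(1-\theta_l(x_l-d_l)\big).$$

If only strong impressions have positive weight, this product is at least $1-\sum_{l<j}\delta_l$. The claim follows because $w\le m$.

Otherwise, every strong $l$ has $\theta_l=1$ and contributes the factor $(1-x_l)/(1-y_l)$. Every weak $l$ contributes at least $1-\theta_lx_l$. By (3.3),

$$1-m+w_j\ge\frac{1-m}{q_{j-1}}\prod_{l<j\text{ weak}}(1-y_l)\ge\min\Big\{1,\frac{1-m}{q_{j-1}}\Big\}-\sum_{l<j\text{ weak}}y_l.$$

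The minimum equals $1-m+w(q_{j-1})$, and $y_l\le\delta_l$ for weak $l$. □

We now show that the discounts, together with the last term of (3.1), pay for the error in Lemma 6.

**Lemma 7.** $Q+\sum_jx_j\pi(p_j,q_j)\le1-\Gamma+P(q)$.

*Proof.* Suppose first that $q>0$. Put $\ell_j=-\ln(1-y_j)\ge y_j$ and $Z=rq\ln(1/q)$.

*Step 1: the offers.* By Lemma 3, $P(v)-\frac25v$ is nonnegative and nondecreasing. Hence

$$\int_{q_j}^{q_{j-1}}\frac{P(v)}v\,dv\ge\tfrac25y_jq_{j-1}+y_j\big(P(q_j)-\tfrac25q_j\big)=y_jP(q_j)+\tfrac25q_{j-1}y_j^2.\tag{3.6}$$

We have $x_j\pi(p_j,q_j)=y_jP(q_j)-s_jD(q_j)$. Summing over $j$ and using (3.5) gives

$$\sum_jx_j\pi(p_j,q_j)\le1-\Gamma-F(q)+P(q)-\sum_j\big(\tfrac25q_{j-1}y_j^2+s_jD(q_j)\big).$$

Lemma 5 and (3.1) give $Q\le F(q)-\frac32Z^2+rq\,(J(q)-\sum_jd_jw_j)$. It therefore remains to prove that

$$rq\Big(J(q)-\sum_jd_jw_j\Big)\le\tfrac32Z^2+\sum_j\big(\tfrac25q_{j-1}y_j^2+s_jD(q_j)\big).\tag{3.7}$$

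*Step 2: discretizing $J$.* Since $w$ is non-increasing, $J(q)\le\sum_j\ell_jw(q_j)$. Since $|w'(v)|\le1/v$ almost everywhere,

$$w(q_j)-w(q_{j-1})\le\ell_j\le y_j/(1-y_j).$$

Also, $\ell_j-y_j\le y_j^2/(2(1-y_j))$. Together these give

$$\ell_jw(q_j)-y_jw(q_{j-1})\le\Big(1+\frac m2\Big)\frac{y_j^2}{1-y_j}.$$

Using $q\le(1-y_j)q_{j-1}$ and $r(1+m/2)=1/5$, we obtain

$$rq\Big(J(q)-\sum_jy_jw(q_{j-1})\Big)\le\tfrac15\sum_jq_{j-1}y_j^2.\tag{3.8}$$

*Step 3: partial recall.* For strong $j$, we have $y_j-d_j=y_j\delta_j$ and $\delta_j\le x_j\le2y_j$. For weak $j$, we have $y_j\le\delta_j\le2y_j$. In both cases,

$$d_j\ge y_j-\delta_j,\qquad \delta_j=s_j+y_j\delta_j\le s_j+2y_j^2.$$

Apply Lemma 6 to each $j$ with $d_j>0$, and use $\sum_{l>j}d_l\le\ln(q_j/q)$. This gives

$$rq\sum_j\big(y_jw(q_{j-1})-d_jw_j\big)\le\sum_j\delta_jE_j,\qquad E_j:=rq\Big(w(q_{j-1})+\ln\frac{q_j}q\Big).$$

We bound $E_j$ in two ways. Since $w(q_{j-1})\le w(q_j)\le\ln(1/q_j)$, we have $E_j\le Z$. Since $\rho(m-\ln\rho)\le e^{m-1}$ for $\rho=q/q_j$, we have $E_j\le re^{m-1}q_j\le q_j/10$. The second bound yields

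$$rq\sum_j\big(y_jw(q_{j-1})-d_jw_j\big)\le\sum_j\big(\tfrac15q_{j-1}y_j^2+s_jE_j\big).\tag{3.9}$$

*Step 4: the discounts.* By (3.5) and the two bounds on $E_j$,

$$E_j-D(q_j)\le\big(Z-\tfrac25(1-q_j)\big)^+.$$

As $Z\le r/e<1/16$, the right side vanishes unless $q_j>5/6$. In that case $s_j\le y_j\le\frac65(q_{j-1}-q_j)$. The right side is nondecreasing in $q_j$, so

$$\sum_js_j\big(E_j-D(q_j)\big)\le\frac65\int_0^1\big(Z-\tfrac25(1-v)\big)^+dv=\tfrac32Z^2.\tag{3.10}$$

Inequalities (3.8), (3.9) and (3.10) imply (3.7).

Finally, suppose that $q=0$, and let $k$ be the first index with $y_k=1$. Then $x_k=p_k=1$, so $i$ surely receives $k$ and $Q=0$. The terms of the sum with $j\ge k$ vanish. By (3.6), the remaining terms add up to at most $\int_0^1P(v)\,dv/v=1-\Gamma$. □

*Proof of Theorem 2.* Let $Y\subseteq V$. By Lemma 7, Lemma 4, and $q\le q_j$,

$$1-Q-\sum_jx_j\pi(p_j,q_j)\ge\Gamma-P(q)\ge\Gamma\Big(1-\prod_{j\in Y}(1-p_j)\Big)-\sum_{j\in Y}\pi(p_j,q_j).$$

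Write $\bar b_{ij}=b_{ij}(x_{ij})$ and integrate against $\mu_i$. We obtain

$$\mathbb E f_i(X_i)-\sum_jx_{ij}\bar b_{ij}\ge\Gamma f_i(Y)-\sum_{j\in Y}\bar b_{ij}.\tag{3.11}$$

Let $\beta_j=\max_i\bar b_{ij}$. By the optimality of the shares in line 2, $x_{ij}>0$ implies $\bar b_{ij}=\beta_j$. Hence $\sum_ix_{ij}\bar b_{ij}=\beta_j$. Sum (3.11) over $i$, taking $Y$ to be the set that $i$ receives in an optimal partition. The result is

$$\mathbb E\sum_if_i(X_i)-\sum_j\beta_j\ge\Gamma\cdot\mathrm{OPT}-\sum_j\beta_j.\qquad\square$$

**Running Time** Inequality (3.11) holds for any deterministic shares, so line 2 need not be solved exactly. Split impression $j$ into $K_j$ equal pieces, and give each piece to an advertiser with the highest current offer. The formulas in the proof of Lemma 3 show that $P'(q)=O(q^{-1/6})$. One piece therefore changes the offer of $i$ by $O(K_j^{-5/6})f_i(\{j\})$, and so

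$$\sum_ix_{ij}\bar b_{ij}\ge\beta_j-O(K_j^{-5/6})\,\mathrm{OPT}.$$

With $K_j=Cj^2$ for a large absolute constant $C$, the total error is below $10^{-4}\,\mathrm{OPT}$. Thus polynomially many evaluations of (3.2) suffice for the ratio 0.504.

### 3.3 Bid Optimization Problem

Consider one advertiser with objective $f$ in repeated second-price auctions. It wins impression $j$, and pays $c_j$, if its bid is at least $c_j$. The prices $c_j\ge0$ are fixed in advance and unknown when it bids. Write $c(X)=\sum_{j\in X}c_j$.

**Theorem 8.** Fix a multiplier $\lambda>0$, and suppose that each $c_j$ is disclosed after its auction. There is a randomized bidding strategy whose winning set $X$ satisfies

$$\mathbb E[f(X)-\lambda c(X)]\ge\Gamma f(Y)-\lambda c(Y)\qquad\text{for all }Y\subseteq V.$$

*Proof.* First suppose that $c_j$ is seen before the decision. Treat the market as a second advertiser with constant saturation $m$. Let $x_j=x_j(c_j)$ be the largest $x\in[0,1]$ with $b_j(x)\ge\lambda c_j$, or 0 if there is none. Give the market the share $1-x_j$ and apply lines 3–4.

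The analysis used the saturations of the other advertisers only through their dependence on earlier steps and the bounds $0\le S_{kj}\le1$ and $\mathbb E[S_{kj}\mid N]\ge m$. So (3.11) still holds. Given the past, the advertiser wins $j$ with probability

$$W_j(c_j)=x_j\big(1-r(1-x_j)(S_j-m)\big),$$

whose mean is $x_j$. Thus $\mathbb E\,c(X)=\sum_jx_jc_j$.

If $\bar b_j>\lambda c_j$ then $x_j=1$, and if $\bar b_j<\lambda c_j$ then $x_j=0$. Hence $(x_j-\mathbf 1[j\in Y])(\bar b_j-\lambda c_j)\ge0$. Adding these inequalities to (3.11) proves the bound.

We now remove the advance knowledge of $c_j$. The function $x_j(c)$ is non-increasing and left-continuous. It equals 1 at $c=0$ and vanishes for large $c$. Since $W_j$ is a continuous increasing function of $x_j$, it has the same properties. Draw a uniform $\omega\in(0,1]$ and bid $\max\{c\ge0:W_j(c)\ge\omega\}$. This bid wins with probability $W_j(c_j)$.

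Once $c_j$ is disclosed, compute $x_j$ and draw the provisional winner from its conditional distribution given the past and the outcome. The resulting process has the same law as the one above. □

In particular, if $\lambda$ makes the expected spending equal to a budget $B$, then $\mathbb Ef(X)\ge0.504\max\{f(Y):c(Y)\le B\}$. Here the budget holds in expectation, and finding $\lambda$ is a separate problem.

For general submodular $f$, the inequality of Theorem 8 is known with $1/2$ in place of $\Gamma$ [Nikolakaki *et al.*, 2021]. No deterministic strategy does better. To see this, let $\lambda=1$ and offer a step curve of value 1 at price $1/2$. If it is bought, offer an identical one for free.

## 4 Impossibility Result

For unweighted online matching, the optimal ratio is $1-1/e$ [Karp *et al.*, 1990]. Partial recall rules this ratio out.

**Theorem 9.** No randomized online algorithm for the problem of Section 2 is $(1-1/e-5\cdot10^{-5})$-competitive. This holds even for one user and three nonzero curves.

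*Proof.* Let $\gamma=1-1/e$, $h=\gamma/2$ and $\eta=1-h$. All impressions arrive at time 0, and every $\mu_i$ is Lebesgue measure. The three curves vanish outside $[0,6)$:

| Curve | On $[0,1)$ | On $[1,6)$ | Value |
|---|---|---|---|
| short | 1 | 0 | 1 |
| medium | 1/2 | 1/10 | 1 |
| long | 1 | 1 | 6 |

A short and a medium impression together are worth 1.5. Two medium impressions are worth 1.7, or 1.95 together with a short one. To *show* a curve to a set of advertisers means to present an impression with that curve for them and the zero curve for all others.

*The input.* Let $G$ be a large integer, and start with $n_0=\lceil100Ge\eta\rceil$ active advertisers.

1. While more than $100G$ advertisers are active, show the short curve to all of them, and deactivate one uniformly at random.
2. Split the active advertisers into $G$ groups of 100. For each group, show the medium curve to the whole group, and then again to a uniformly random subset of size 10. Deactivate a uniformly random member of that subset.
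3. There are now $K=99G$ *survivors*. While any are active, show the long curve to all active advertisers, and deactivate one uniformly at random.

Giving each impression to the next advertiser to be deactivated yields

$$T=(n_0-100G)+1.7G+6K,$$

so $\mathrm{OPT}\ge T$ on every realization. It suffices to bound the expected value of a deterministic algorithm.

*Phase 3.* Let $g(x)=e^{x-1}-x$. On $[0,1]$, this function is convex and non-increasing, with $g''\le1$. Fix $\tau\in[0,6)$, and call an advertiser *high* if its value exceeds $\tau$.

Suppose that a fraction $x$ of the $k$ active advertisers is high. We claim that the expected number of them that never become high is at least $kg(x)-\sum_{l\le k}1/l$.

We use induction on $k$. The next impression raises the fraction to some $x^+\le x+1/k$. The deactivated advertiser is not high with probability $1-x^+$. If $k>1$, the high fraction among the others has mean $x^+$. By Jensen's inequality, the induction step follows from

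$$1-x^++(k-1)g(x^+)=kg(x^+)-g'(x^+)\ge kg(x)+g'(x)-g'(x^+)\ge kg(x)-\frac1k.$$

For $\tau<1$, use the tangent bound $g(x)\ge-\eta\ln\eta-hx$. For $\tau\ge1$, use $g(x)\ge1/e-\gamma x$. Suppose that the survivors enter Phase 3 with values $v_i$. Integrating over $\tau$ shows that their expected total final value is at most

$$\sum_i\psi(v_i)+K\big(6\gamma+1/e+\eta\ln\eta\big)+O(\log K),\tag{4.1}$$

where $\psi(v)=h\min\{v,1\}+\gamma(v-1)^+$.

*Phases 1 and 2.* Credit each impression with the increase in $\psi$ of its recipient if the recipient becomes a survivor. Otherwise, credit it with the increase in the recipient's value. By (4.1), the algorithm's expected value is at most the expected total credit plus the last two terms of (4.1).

In these phases, an impression raises a value by at most 1. It raises $\psi$ by at most $h$, unless it is a second medium impression for the same advertiser. In that case it raises $\psi$ by at most $0.7\gamma=h+\gamma/5$.

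In Phase 1, each of the $k$ active advertisers survives with probability $K/k$. The expected credit in this phase is therefore at most

$$\sum_{k=100G+1}^{n_0}\Big(1-\frac{\eta K}k\Big)=(n_0-100G)-\eta K(1+\ln\eta)+O(1).$$

In Phase 2, the first impression of a group has expected credit at most $h+\eta/100$. The random subset contains its recipient with probability at most $1/10$, and each member of the subset is deactivated with probability $1/10$. So the second impression has expected credit at most $h+\eta/10+\gamma/50$. The two bounds add up to less than $\gamma+0.088$.

*Total.* We have $(n_0-100G)/e=100G(\eta-1/e)+O(1)$ and $\eta-1/e=\gamma/2$. Combining the bounds gives

$$\begin{aligned}\mathbb E[\mathrm{ALG}]-\gamma T&\le(100G-K)(\eta-1/e)+G(0.088-0.7\gamma)+O(\log G)\\&=G(0.088-0.2\gamma)+O(\log G)\\&\le-0.038\,G+O(\log G).\end{aligned}$$

For large $G$ we have $T\le682G$. Since $0.038/682>5\cdot10^{-5}$, the theorem follows. □

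## 5 Related Work

**Bidding with Memory** The objective (2.1) is due to Maehara et al. [2018]. They treat one advertiser with a hard budget and obtain a logarithmic competitive ratio, extending [Zhou *et al.*, 2008]. The passage from known to unknown prices in Theorem 8 is a randomized form of the device used in both papers. Fikioris et al. [2025] study budgeted bidding when value depends on the time since the last win, and Darmasubramanian et al. [2025] schedule advertisements under a psychological model. Neither gives a competitive ratio for allocation among advertisers.

**Online Submodular Welfare** In addition to the hardness result of [Kapralov *et al.*, 2013], Udwani and Wajc recently proved an unconditional bound of $1/2$ for general submodular valuations, as reported in [Farhadi and Hajiaghayi, 2026]. Larger ratios are known for matroid rank valuations [Hathcock *et al.*, 2024] and budget-additive valuations [Huang *et al.*, 2020; 2026]. For divisible items with concave diminishing returns, $1-1/e$ is attainable [Devanur and Jain, 2012; Patton, 2025]. Our discount is related to the observation of Devanur and Jain that smooth concave returns allow better ratios.

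**Online Correlated Selection** Fahrbach et al. [2022] introduced online correlated selection to beat $1/2$ for edge-weighted matching. The ratio was improved by [Gao *et al.*, 2021; Blanc and Charikar, 2021; Huang *et al.*, 2026] and now stands at 0.6 [Farhadi and Hajiaghayi, 2026]. Our constant is smaller and applies to a larger class.

From this literature we take the separation into deterministic shares and correlated rounding, and the level-by-level accounting, which goes back to [Devanur *et al.*, 2016]. Up to a change of variable, the formula $\Gamma=1-\int_0^1F$ is that of Gao et al. and of Blanc and Charikar. The new ingredients are the release rule, its analysis in Lemmas 5 and 6, and the trade between correlation and discounts in Lemma 7. Phases 1 and 3 of Theorem 9 adapt the triangular instance of [Karp *et al.*, 1990].

**Reusable Resources** Delong et al. [2024] and Bei et al. [2026] beat $1/2$ for matching with reusable resources. There, a use blocks a resource and earns a reward that depends only on the resource. Here, impressions may overlap, their curves vary with both the advertiser and the impression, and the reward is the time remembered.

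## 6 Conclusion

For non-increasing forgetting curves and advertisers without budgets, we proved that the optimal competitive ratio lies between $0.504$ and $1-1/e-5\cdot10^{-5}$. The algorithm needs only one property of forgetting: at each arrival, the remaining periods in which earlier impressions are recalled with probability at least $1/2$ are nested.

We do not expect either bound to be tight, and the exact ratio remains open. It is also open whether a common power-law curve admits the ratio $1-1/e$, and whether one half can be beaten when a decaying advertising stock passes through other saturating response functions.

## References

[Bei *et al.*, 2026] X. Bei, Z. G. Tang, and W. Wu. Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993.

[Blanc and Charikar, 2021] G. Blanc and M. Charikar. Multiway online correlated selection. In *FOCS*. arXiv:2106.05579.

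[Darmasubramanian *et al.*, 2025] K. G. Darmasubramanian, A. Pareek, A. Khan, and A. Agarwal. Ads that stick: Near-optimal ad optimization through psychological behavior models. arXiv:2509.20304.

[Delong *et al.*, 2024] S. Delong, A. Farhadi, R. Niazadeh, B. Sivan, and R. Udwani. Online bipartite matching with reusable resources. *Mathematics of Operations Research*.

[Devanur and Jain, 2012] N. R. Devanur and K. Jain. Online matching with concave returns. In *STOC*.

[Devanur *et al.*, 2016] N. R. Devanur, Z. Huang, N. Korula, V. Mirrokni, and Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Transactions on Economics and Computation*.

[Fahrbach *et al.*, 2022] M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam. Edge-weighted online bipartite matching. *Journal of the ACM*.

[Farhadi and Hajiaghayi, 2026] A. Farhadi and M. Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896.

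[Fikioris *et al.*, 2025] G. Fikioris, R. Kleinberg, Y. Kolumbus, R. Kumar, Y. Mansour, and É. Tardos. Learning in budgeted auctions with spacing objectives. In *EC*.

[Gao *et al.*, 2021] R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, and Y. Zhong. Improved online correlated selection. In *FOCS*.

[Hathcock *et al.*, 2024] D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin. The online submodular assignment problem. In *FOCS*.

[Huang *et al.*, 2020] Z. Huang, Q. Zhang, and Y. Zhang. AdWords in a panorama. In *FOCS*. arXiv:2009.04114.

[Huang *et al.*, 2026] Z. Huang, K. Patton, P. Yang, and J. Zhao. Online correlated exponential clocks. arXiv:2611.11133.

[Kapralov *et al.*, 2013] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*. arXiv:1204.1025.

[Karp *et al.*, 1990] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*.

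[Lehmann *et al.*, 2006] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*.

[Maehara *et al.*, 2018] T. Maehara, A. Narita, J. Baba, and T. Kawabata. Optimal bidding strategy for brand advertising. In *IJCAI*.

[Nikolakaki *et al.*, 2021] S. M. Nikolakaki, A. Ene, and E. Terzi. An efficient framework for balancing submodularity and cost. In *KDD*.

[Patton, 2025] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266.

[Zhou *et al.*, 2008] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*.
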